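# Data-hiding capacities of noiseless and classical-quantum links for every access structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender distributes classical data among receivers who can always communicate classically. An access structure specifies which groupings of the receivers into laboratories may read the data. All other groupings must be unable to distinguish any two messages. We determine the capacity for this task, for every access structure, when the links to the receivers are independent and finite-dimensional and each is either noiseless or classical-quantum with noncommuting outputs. For noiseless links, the capacity is the total number of qubits minus the largest number held by one laboratory of an unauthorized grouping. Thus, unlike in secret sharing, shares never need to be asymptotically longer than the secret. For classical-quantum links, however noisy, the number of qubits is replaced by the maximal gap between Holevo and accessible information. We also show that equal noiseless links hide quantum states under every access structure at half a qubit per local qubit, which answers a question of Hayden, Leung, and Smith. A second construction shows that noiseless qubit links retain a universal constant bit rate against PPT measurements assisted by almost as many ebits as there are hidden bits.

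## I. Introduction

Complicated rules of access are expensive in classical cryptography. If a secret is shared among $\ell$ parties so that exactly the prescribed coalitions can recover it, then some rules force a share to be $\Omega(\ell)$ times longer than the secret [1], [2]. The general constructions known to us have exponential overhead.

Quantum data hiding [3], [4] controls access differently. All parties may exchange classical messages, and what they can learn depends on which of them bring their quantum systems together. Eggeling and Werner [5] showed that a bit can be hidden under any monotone rule of this kind. Hiding was extended to quantum data in [6], and high-rate bipartite schemes followed in [7]. Hayden, Leung, and Smith [8] reached one hidden qubit per local qubit for threshold rules, and left open whether general rules admit a nonzero asymptotic rate. Lupo, Wilde, and Lloyd [9] then defined the data-hiding capacity of a noisy broadcast channel and bounded it when all receivers decode together. Recent multipartite results concern how well a single bit is concealed [10], [11].

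This leaves a basic question: *at what rate can data be hidden under a given access rule, and how does noise change that rate?* We answer it exactly for independent links that are noiseless or classical-quantum with noncommuting outputs. The complexity of the rule turns out to be irrelevant, and only the best-supplied unauthorized laboratory matters. With noiseless qubit links, every rule has capacity at least one. The $k$-out-of-$\ell$ threshold rule has capacity $\ell-k+1$ for classical data, compared with the rate one that follows from [8].

The protocol has the shape of Krawczyk's computational secret sharing [12]: encrypt the message with a short key, and impose the access rule on the key alone. Information locking [13], [14] offers short keys without computational assumptions, but it can fail when the adversary knows most of the message [15]. We show that separating the adversaries repairs this defect. After a separable measurement, the strings locked in different laboratories are conditionally independent, so an argument from randomness extraction [16] gives security for every message. Once the key is known, each receiver can nevertheless unlock its string alone.

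We first define the capacity of an access structure and state the main theorem. We then prove upper and lower bounds for independent links, show that they meet in the cases above, and extend the protocol to quantum data. Finally, we give a different construction, based on linearity testing, whose rate is a universal constant even against PPT measurements and substantial shared entanglement.

## II. Preliminaries

Systems are finite-dimensional, ensembles and POVMs are finite, and logarithms are to base two. For an ensemble $\{p(x),\sigma_x\}$ on a system $B$, the Holevo information is $\chi=I(X;B)$. The accessible information $I_{\rm acc}$ is the largest $I(X;Y)$ over measurements of $B$ with outcome $Y$. This maximum is attained [17], and $I_{\rm acc}<\chi$ unless the states of positive probability commute [18].

The receivers are $1,\dots,\ell$, with $\ell\ge2$. A grouping is a partition $P$ of the receivers, and its blocks are called *laboratories*. A $P$-LOCC measurement uses arbitrary operations within laboratories and classical communication between them. Every such measurement is a coarse-graining of a *$P$-separable* POVM, whose elements are products $\Lambda_y=\bigotimes_{F\in P}\Lambda_{y,F}$ of positive operators.

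Let $\|X\|_P$ be the supremum of $\sum_y|\operatorname{Tr}\Lambda_yX|$ over $P$-separable POVMs. If the state $\tau$ is separable across the laboratories, then
$$\|X\otimes\tau\|_P\le\|X\|_P, \tag{1}$$
because $\tau$ can be absorbed into the measurement.

A quantity is *exponentially small* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$. The constant $c$ never depends on the message or on the adversary's measurement.

## III. Data hiding capacity of an access structure

An *access structure* $\mathcal A$ is a set of partitions, called authorized, that is closed under merging laboratories. To avoid trivial cases, it contains the one-laboratory partition and excludes the partition into singletons. Let $\mathcal F$ be the family of sets that occur as a laboratory of some unauthorized partition.

**Definition 1 (Bit-hiding protocol).** An $(n,M,\delta,\varepsilon)$ protocol for a broadcast channel $\mathcal N$ and an access structure $\mathcal A$ consists of inputs $\rho(s)$, $s=1,\dots,M$, whose outputs $\omega_s=\mathcal N^{\otimes n}(\rho(s))$ have the following properties.

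- *(Correctness)* For every $P\in\mathcal A$, some $P$-LOCC measurement returns $s$ with probability at least $1-\delta$, for every $s$.
- *(Security)* For every $P\notin\mathcal A$, every $P$-LOCC measurement $\mathcal M$, and all $s,s'$, we have $\frac12\|\mathcal M(\omega_s-\omega_{s'})\|_1\le\varepsilon$.

**Definition 2 (Capacity).** A rate $R$ is achievable if there are protocols with $\liminf_n\frac1n\log M\ge R$ and $\delta,\varepsilon\to0$. The capacity $\kappa_{\mathcal A}(\mathcal N)$ is the supremum of the achievable rates.

*Remark 1.* We use the worst-case security criterion of [7], [8]. It implies the message-averaged criterion of [9], so our lower bounds hold under both. Our upper bound uses the worst-case criterion.

**Theorem 1.** *Let $\mathcal N=\mathcal N_1\otimes\dots\otimes\mathcal N_\ell$, where each link $\mathcal N_j$ is of one of two types:*

1. *It is noiseless of dimension $d_j\ge2$. In this case put $\Delta_j=\log d_j$.*
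2. *It is classical-quantum, $\rho\mapsto\sum_x\langle x|\rho|x\rangle\sigma_x$, and the $\sigma_x$ do not all commute. In this case put $\Delta_j=\max_p[\chi-I_{\rm acc}]$, evaluated on $\{p(x),\sigma_x\}$.*

*Then, for every access structure,*
$$\kappa_{\mathcal A}(\mathcal N)=\sum_{j=1}^\ell\Delta_j-\max_{F\in\mathcal F}\sum_{j\in F}\Delta_j. \tag{2}$$

The theorem follows from the bounds in the next two sections.

## IV. Upper bound on data hiding capacity

For a link with input $A$ and output $B$, define
$$\Delta^{(u)}=\inf_\Lambda\,\sup_{\rho_{ZA}}\,[I(Z;B)-I(Z;Y)],$$
where $Z$ is a reference system and $Y$ is the outcome of the POVM $\Lambda$ on $B$.

**Theorem 2.** *For any independent links and any access structure,*
$$\kappa_{\mathcal A}(\mathcal N_1\otimes\dots\otimes\mathcal N_\ell)\le\min_{F\in\mathcal F}\sum_{j\notin F}\Delta^{(u)}(\mathcal N_j).$$

*Proof.* Let the message $S$ be uniform. By Fano's inequality and the Holevo bound, its mutual information with all the outputs is at least $(1-\delta)\log M-1$.

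Fix a laboratory $F$ of an unauthorized partition. Measure the outputs of the receivers $j\notin F$ one at a time, using POVMs within $\zeta$ of the infimum defining $\Delta^{(u)}(\mathcal N_j)$. Let $B$ be the output being measured, and let $Z$ denote all the other outputs and outcomes. This step lowers the mutual information by
$$I(S;B|Z)-I(S;Y|Z)=[I(SZ;B)-I(SZ;Y)]-[I(Z;B)-I(Z;Y)].$$
The second bracket is nonnegative, so the loss is at most $\Delta^{(u)}(\mathcal N_j)+\zeta$.

Now send all outcomes to $F$. Any measurement there completes an unauthorized LOCC measurement. The states held by $F$ for any two messages are therefore within trace distance $\varepsilon$. By continuity of the conditional entropy [19], their mutual information with $S$ is at most $2\varepsilon\log M+2$. Hence
$$(1-\delta-2\varepsilon)\log M\le n\sum_{j\notin F}\big(\Delta^{(u)}(\mathcal N_j)+\zeta\big)+3.$$
Divide by $n$ and take limits. ∎

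## V. Lower bound on data hiding capacity

For a link $\mathcal N_j$, let $\Delta^{(l)}(\mathcal N_j)$ be the supremum of $\frac1m(\chi-I_{\rm acc})$ over $m\ge1$ and over ensembles of outputs of $\mathcal N_j^{\otimes m}$. It is positive whenever the link has two noncommuting outputs.

**Theorem 3.** *Suppose that the links are independent and each has two noncommuting outputs. For every access structure, every rate below*
$$\min_{F\in\mathcal F}\sum_{j\notin F}\Delta^{(l)}(\mathcal N_j)$$
*is achievable with fully separable inputs and exponentially small errors. Security holds against all $P$-separable measurements with $P\notin\mathcal A$.*

Before proving this, we deduce Theorem 1 and give examples.

*Proof of Theorem 1.* It suffices to show that $\Delta^{(u)}\le\Delta_j\le\Delta^{(l)}$ for both types of link.

Take a noiseless link of dimension $d$. A basis measurement is a mixture of $d$ unitaries, so
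$$I(Z;B)-I(Z;Y)\le H(ZY)-H(ZB)\le\log d. \tag{3}$$
Conversely, Carathéodory's theorem gives a finite pure-state ensemble in dimension $D=d^m$ with the same first two moments as the Haar measure. It has $\chi=m\log d$, and $\mathbb E(\operatorname{Tr}\Lambda\psi)^2\le2(\operatorname{Tr}\Lambda/D)^2$ for all $\Lambda\ge0$. Jensen's inequality then gives $I_{\rm acc}\le1$. Letting $m\to\infty$ yields $\Delta^{(l)}\ge\log d$.

For a classical-quantum link, $\Delta^{(l)}\ge\Delta_j$ by definition. Given the input letter $X$, the output is independent of $Z$. Therefore
$$I(Z;B)-I(Z;Y)=[I(X;B)-I(X;Y)]-[I(X;B|Z)-I(X;Y|Z)].$$
The last bracket is nonnegative, so $\Delta^{(u)}\le\inf_\Lambda\max_p[I(X;B)-I(X;Y)]$. The left side is also nonnegative, and taking $Z$ classical shows that $I(X;B)-I(X;Y)$ is concave in $p$. This difference is affine under a recorded random choice of POVM. Fan's minimax theorem [20] allows us to exchange the two optimizations, which gives $\Delta_j$. ∎

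As an example, let each link carry the coherent states $|\pm\sqrt{N_S}\rangle$ through pure loss with transmissivity $\tau>0$. Put $c=e^{-2\tau N_S}$ and $b=\max_{F\in\mathcal F}|F|$. The uniform prior is optimal by concavity and symmetry. The known accessible information of two pure states [21] gives
$$\kappa_{\mathcal A}=(\ell-b)\Big[h_2\Big(\frac{1+c}2\Big)+h_2\Big(\frac{1+\sqrt{1-c^2}}2\Big)-1\Big],$$
where $h_2$ is the binary entropy.

For independent depolarizing links $\rho\mapsto p\rho+(1-p)I/d$ with $0<p\le1$, the capacity is positive and satisfies
$$(\ell-b)(p\log d-2)\le\kappa_{\mathcal A}\le(\ell-b)\,p\log d.$$
Indeed, the ensemble above with $m=1$ has $\chi\ge p\log d-1$ and $I_{\rm acc}\le1$ at the output. The middle term of (3) is the relative entropy between a state and its dephased version, so joint convexity bounds it by $p\log d$.

### A. Proof of Theorem 3

We use a locking code on each link. The connection between locking and $\chi-I_{\rm acc}$ appears in [22], [23], and locking over noisy channels was developed in [24], [25]. Appendix A proves the form that we need.

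**Lemma 1.** *Let $0<R_j<\Delta^{(l)}(\mathcal N_j)$ and $\eta>0$. For large $n$, there are outputs $\sigma_u$ of $\mathcal N_j^{\otimes n}$, indexed by labels $u=(\theta,v)\in\mathcal U_j=[K_j]\times[V_j]$, with $K_j\le2^{n\eta}$ and $\log V_j=O(n)$, such that the following hold for a uniform label $U$.*

*(a) For each key $\theta$ there is a POVM $\{D_{\theta,v}\}_v$, and $1-\mathbb E\operatorname{Tr}D_U\sigma_U$ is exponentially small.*

*(b) For any measurement of $\sigma_U$ with outcome $Y$, the probability that $p(U|Y)>2^{-nR_j}$ is exponentially small.*

Fix such rates $R_j$. Put $R_*=\min_{F\in\mathcal F}\sum_{j\notin F}R_j$, and choose $0<R<R_*$ and $0<\eta<(R_*-R)/(\ell+4)$. Write
$$\mathcal U=\prod_j\mathcal U_j,\qquad K=\prod_jK_j,\qquad\sigma_u=\bigotimes_j\sigma_{u_j},\qquad D_u=\bigotimes_jD_{u_j}.$$
For a set $F$ of receivers, let $\mathcal U_F=\prod_{j\in F}\mathcal U_j$ and $W_F=\prod_{j\in F}\lfloor2^{nR_j}\rfloor$. Let $W$ be the latter product over all receivers, and let $W_+=\max_{F\in\mathcal F}W_F$. Part (b), applied to the trivial measurement, gives $W\le|\mathcal U|$. Set
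$$M=\lceil2^{nR}\rceil,\qquad L=\big\lceil2^{3n\eta}|\mathcal U|W_+/W\big\rceil.$$
By the choice of $\eta$, the ratio $MLK/|\mathcal U|$ is exponentially small.

Draw codewords $c(s,l)\in\mathcal U$ independently and uniformly, for $s\le2M$ and $l\le L$. To send $s$, the sender picks $l$ uniformly and produces $\sigma_{c(s,l)}$. The output is
$$\sigma(s)=\frac1L\sum_l\sigma_{c(s,l)}.$$
The *key* is the tuple $\theta=(\theta_1,\dots,\theta_\ell)$ contained in the chosen codeword. We first analyze this code alone and then explain how to deliver the key.

#### 1) Correctness

We need two decoders.

The first is local and uses the key. Each receiver measures $\{D_{\theta_j,v}\}_v$ and announces its label, and the codeword is looked up. Averaged over the code, the error is at most the sum of the errors in Lemma 1(a), plus the probability $2ML/|\mathcal U|$ of a repeated codeword.

The second is joint and does not use the key. It is the square-root measurement built from the operators $D_{c(s,l)}$. We apply the Hayashi–Nagaoka inequality [26],
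$$I-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(I-A)+4B\qquad(0\le A\le I,\ B\ge0).$$
Since $\sum_uD_u=KI$, the expected error is at most
$$2(1-\mathbb E\operatorname{Tr}D_U\sigma_U)+8MLK/|\mathcal U|.$$

By Markov's inequality, at least half of all codes have exponentially small average error under both decoders.

#### 2) Security without the key

Let $\mathcal G_F$ be the set of functions $g:\mathcal U_F\to[0,1/W_F]$ with $\|g\|_1\le1$. We claim that, with probability tending to one,
$$\frac{|\mathcal U|}L\sum_l\prod_{F\in P}g_F\big(c_F(s,l)\big)\ \ge\ \prod_{F\in P}\|g_F\|_1-2^{-n\eta} \tag{4}$$
for all $s$, all $P\notin\mathcal A$, and all $g_F\in\mathcal G_F$.

Both sides are affine in each $g_F$, so it suffices to check extreme points. These are the functions $g_F=\mathbf 1_{S_F}/W_F$ with $|S_F|\le W_F$. For such a choice, the left side equals $J/\mu$, where $J$ counts the codewords of $s$ in $\prod_FS_F$ and
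$$\mu=LW/|\mathcal U|\ge2^{3n\eta}W_+.$$
The variable $J$ is binomial with mean $\mu\prod_F\|g_F\|_1\le\mu$. The Chernoff bound $\Pr\{J<\mathbb EJ-t\}\le e^{-t^2/(2\mathbb EJ)}$ shows that (4) fails with probability at most $\exp(-2^{n\eta}W_+/2)$. The number of choices of $s$, $P$, and the sets $S_F$ is at most
$$2M\ell^\ell(|\mathcal U|+1)^{\ell W_+}=\exp\big(O(n)W_+\big).$$
The union bound proves the claim.

Fix a code that satisfies (4) and has both decoding properties. Consider a $P$-separable POVM with $P\notin\mathcal A$. Let $p(u,y)$ be the joint distribution obtained by measuring $\sigma_U$, with $U$ uniform on all of $\mathcal U$. The states and POVM elements are products, so
$$p(u|y)=\prod_{F\in P}p(u_F|y).$$
Let $g_{F,y}\in\mathcal G_F$ be the posterior $p(u_F|y)$ with all values above $1/W_F$ replaced by zero. By Bayes' rule and (4), the outcome distribution for message $s$ satisfies
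$$p_s(y)=p(y)\frac{|\mathcal U|}L\sum_lp\big(c(s,l)|y\big)\ge p(y)\Big[\prod_F\|g_{F,y}\|_1-2^{-n\eta}\Big].$$
Summing $(p(y)-p_s(y))_+$ over $y$ gives
$$\tfrac12\|p_s-p\|_1\le2^{-n\eta}+\sum_{F\in P}\Pr\{p(U_F|Y)>1/W_F\}. \tag{5}$$

By the chain rule, $p(U_F|Y)=\prod_{j\in F}p(U_j|Y_j)$, where $Y_j=(Y,(U_i)_{i\in F,\,i<j})$. The variable $Y_j$ is the outcome of a measurement on receiver $j$ alone, because the other labels are independent and their states can be prepared as ancillas. Lemma 1(b) therefore makes the right side of (5) exponentially small.

Thus $\|\sigma(s)-\bar\sigma\|_P$ is exponentially small for every $s$, where $\bar\sigma=\mathbb E\sigma_U$ is a product state. Discard the $M$ messages with the largest total decoding error. Both decoders then work for every remaining message.

#### 3) Delivering the key

Apply the preceding construction to two receivers, with only their joint laboratory authorized, and use the joint decoder. This gives a hiding scheme for any pair, with separable states, exponentially small errors, and no need for a key. Its rate can be fixed at $r=\frac12\min_jR_j$, independently of the $\eta$ used in the main code.

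Regard the key $\theta$ of the main code as an element of $\mathbb Z_K$. Independently for each $Q\in\mathcal A$, split $\theta$ into uniformly random additive shares, one for each pair of receivers lying in a common laboratory of $Q$. Send each share to its pair with the two-receiver scheme, using $\lceil n\ell\eta/r\rceil$ further channel uses. The other links carry fixed inputs during these uses. Call the resulting fully separable output $\tau_\theta$. The complete output is
$$\omega_s=\frac1L\sum_l\sigma_{c(s,l)}\otimes\tau_{\theta(s,l)}.$$

An authorized partition decodes its own shares, announces $\theta$, and runs the local decoder.

Now let $P$ be unauthorized. Every $Q\in\mathcal A$ has a pair that $P$ separates, since otherwise $P$ would arise from $Q$ by merging laboratories. Replace the states of all pairs separated by $P$ with fixed product states, one at a time. By (1), the total change in $\|\cdot\|_P$ is exponentially small.

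The remaining shares omit at least one share for each $Q$, so they are independent of $\theta$. Hence $\tau_\theta$ is exponentially close in $\|\cdot\|_P$ to a fully separable state $\tau_P$ that does not depend on $\theta$. Two more applications of (1) give
$$\|\omega_s-\bar\sigma\otimes\tau_P\|_P\le\max_\theta\|\tau_\theta-\tau_P\|_P+\|\sigma(s)-\bar\sigma\|_P,$$
which is exponentially small.

The total number of uses is at most $n(1+|\mathcal A|\ell^3\eta/r)+O(1)$. Taking $\eta$ small, $R$ close to $R_*$, and each $R_j$ close to $\Delta^{(l)}(\mathcal N_j)$ proves Theorem 3. ∎

### B. Generalization to quantum data

Following [8], a qubit-hiding protocol lets every authorized partition recover the input state in one laboratory. Unauthorized LOCC measurements must give nearly the same statistics on all inputs.

**Corollary 1.** *With $\ell$ noiseless links of dimension $d\ge2$, every access structure admits qubit hiding at every rate below $\frac12\log d$. If some authorized partition has a singleton laboratory, every rate below $\log d$ is achievable.*

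*Proof.* We hide an encryption key, as in [6]. For $D>10/\epsilon$, there are $O(D\log D/\epsilon^2)$ unitaries on $\mathbb C^D$ whose average action takes every state to within $\epsilon$ of $I/D$ in trace norm [7]. Take $\epsilon=1/n$ and a rational $\lambda<1$. Encrypt $\lambda n$ qudits with a random one of these unitaries, and send the result to receiver $j$.

Hide the index of the unitary, which has asymptotic rate $\lambda\log d$, in the remaining space. The ciphertext is local, so (1) lets us replace the hidden index by a fixed state. This proves security. Authorized partitions recover the index and decrypt at $j$.

By Theorem 1 applied to blocks, the available bit rate is at least $(1-\lambda)\log d$, so any $\lambda<1/2$ works. If $\{j\}$ is a laboratory of an authorized partition, then every $F\in\mathcal F$ omits a receiver other than $j$. The available rate is then at least $\log d$, and any $\lambda<1$ works. ∎

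## VI. A universal rate against PPT measurements and shared entanglement

The preceding protocol can be broken by teleporting the systems that carry its short key. We now show that a rate independent of the access structure does not depend on this weakness. Let $\Gamma_T$ denote transposition of the receivers in $T$.

**Theorem 4.** *For every access structure there is a constant $C$ with the following property. For all large $n$, there is a protocol for $n$ uses of $\ell$ noiseless qubit links with zero decoding error and $\log M\ge2^{-16}n$. For every $P\notin\mathcal A$ and all $s,s'$, there are Hermitian operators $X_T$, indexed by the unions $T$ of laboratories of $P$, such that*
$$\rho(s)-\rho(s')=\sum_TX_T,\qquad\sum_T\|X_T^{\Gamma_T}\|_1\le C/M. \tag{6}$$

This gives security against every POVM whose elements stay positive under all these transpositions. Each extra Bell pair multiplies the bound by at most two. The protocol therefore tolerates $(1-\zeta)\log M$ shared ebits, for any fixed $\zeta>0$.

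The theorem also handles classically correlated noise. Suppose that $\mathcal N$ is a mixture of product channels and that each marginal link has quantum capacity above $R_0$. Protect each share with its own quantum code. The resulting map is again a mixture of product channels, so it does not increase the norms in (6). On average over the mixture, each factor preserves a purification of $\rho(s)$ with fidelity tending to one. The triangle inequality then gives correctness at rate $2^{-16}R_0$.

### A. Construction

We combine singlet-parity hiding [3], one-time memories against LOCC [27], intersecting codes [28], and the parity mechanism of the Smolin state [29]. The idea of amortizing over all Boolean functions comes from conditional disclosure of secrets [30].

Label a Bell state by $(a,b)\in\mathbb F_2^2$, where $Z\otimes Z=(-1)^a$ and $X\otimes X=(-1)^b$. We identify Bell-diagonal operators with signed measures on labels, so that the trace norm becomes the $\ell_1$ norm. Transposing one qubit of a pair convolves its label with
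$$\gamma(a,b)=\tfrac12(-1)^{ab}.$$
This kernel has total mass one and norm two, and convolving twice is the identity. We also write $\gamma$ for its tensor powers, and $\pi$ for a uniform distribution. Lemmas 2 and 3 below are proved in Appendix B.

**Lemma 2.** *The following hold for all large $k$.*

*(a) There is a function $h$ from the labels of $5k$ pairs onto $\mathbb F_2^k$ such that the uniform distribution $\mu_w$ on $h^{-1}(w)$ satisfies $\|\gamma*\mu_w-\pi\|_1\le2^{-k}$ for every $w$.*

*(b) Two $k$-bit strings $m_0,m_1$ can be stored in $32k$ pairs so that local $Z$ measurements reveal $m_0$ and local $X$ measurements reveal $m_1$. The label distribution is*
$$\nu^0_{m_0}+\nu^1_{m_1}-\pi+\xi_{m_0,m_1}, \tag{7}$$
*where $\nu^0_{m_0}$ and $\nu^1_{m_1}$ are probability distributions fixed by $\gamma$, and $\|\gamma*\xi_{m_0,m_1}\|_1\le2^{-k}$.*

We call the state in (b) a *memory*. Equation (7) also gives $\|\xi_{m_0,m_1}\|_1\le4$.

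Arrange the receivers on a path with edge set $E$, and let $\partial T$ be the set of edges with exactly one end in $T$. For $Q\in\mathcal A$, define
$$H_Q=\Big\{y\in\mathbb F_2^E:\ \sum_{e\in\partial F}y_e=0\text{ for all }F\in Q\Big\}.$$
An *address* is a function $f:\mathcal A\to\mathbb F_2$. A *test* is a list of addresses $f_0$ and $f_{e,i}$, for $e\in E$ and $i=1,2,3$, such that
$$\Big(\sum_if_{e,i}(Q)\Big)_{e\in E}\in H_Q\quad\text{for every }Q\in\mathcal A. \tag{8}$$
The tests form a binary vector space $\mathcal T$ with at least 16 elements. Put $a_0=|\mathcal T|/16$.

For large $k$, the message is $s\in\mathbb F_{2^k}^{a_0}$. Choose $w=(w_t)_{t\in\mathcal T}$ uniformly subject to $Vw=s$, where $V$ is an $a_0\times|\mathcal T|$ Vandermonde matrix with distinct nodes. Any $|\mathcal T|-a_0$ coordinates of $w$ are independent of $s$.

Independently for each test $t$, draw $v_t$ from $\mu_{w_t}$. Then draw $y_{e,0},y_{e,1},r_{e,i},v_{e,i}\in\mathbb F_2^{10k}$ uniformly subject to
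$$\sum_ey_{e,0}=\sum_ey_{e,1}=v_t+\sum_{e,i}r_{e,i}. \tag{9}$$
The test places four *slots* on each edge $e$. Each slot has an address and two entries.

| Address | Entry 0 | Entry 1 | Bell pairs sent to the ends of $e$ |
|---|---|---|---|
| $f_0$ | $y_{e,0}$ | $y_{e,1}$ | none |
| $f_{e,i}$, $i=1,2,3$ | $r_{e,i}$ | $r_{e,i}+v_{e,i}$ | $5k$ pairs with label $v_{e,i}$ |

Each edge also has one memory for each complementary pair $\{f,f+1\}$ of addresses, with a fixed representative $f$. Its string $m_z$ lists entry $z$ of every slot on that edge with address $f$, and entry $z+1$ of every slot with address $f+1$.

Choosing one string from each memory on $e$ amounts to choosing a *table*: a binary function $z_e$ on addresses with $z_e(f+1)=z_e(f)+1$. The table selects entry $z_e(f)$ of each slot with address $f$.

Each edge carries $32\cdot40k+15k=1295k$ pairs per test. A receiver therefore holds at most $2590k|\mathcal T|=41440\log M$ qubits, which gives the stated rate.

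### B. Correctness

An authorized partition $Q$ reads the memories with the tables $z_e(f)=f(Q)$. By (9), the entries read from test $t$ add up to
$$v_t+\sum_{(e,i):\,f_{e,i}(Q)=1}v_{e,i}.$$
Consider the Bell pairs in the last sum. By (8), each laboratory holds an even number of their qubits at each of the $5k$ positions. It can therefore measure both the product of $Z$ and the product of $X$ on those qubits. The outcomes of all laboratories determine the sum of the labels. This reveals $v_t$, then $w_t=h(v_t)$, and finally $s$.

### C. Security

Given tables, say that a test *fails at $T$* if either $z_e(f_0)$ is not constant over $e\in\partial T$, or $\sum_{e\in\partial T}\sum_iz_e(f_{e,i})=1$.

**Lemma 3.** *Let $P\notin\mathcal A$. For any tables, there is a union $T$ of laboratories of $P$ at which at least one eighth of the tests fail.*

Expand every memory using (7). The number of resulting terms does not depend on $k$, so it suffices to treat one term. It defines tables: select string 0 or 1 where the factor is $\nu^0$ or $\nu^1$, respectively, and choose arbitrarily elsewhere. Take $T$ from Lemma 3.

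Call a memory on $\partial T$ *faulty* if its factor is $\xi$, and call its slots faulty too. Call the other slots on $\partial T$ *intact*. The term does not depend on the unselected entries of intact slots. The *visible* variables of a test are all its other entries and all its labels $v_{e,i}$.

Let $\lambda_{t,w_t}$ be the distribution of the visible variables of $t$, convolved with $\gamma$ on the Bell labels of intact slots. After applying $\Gamma_T$, our term has the form
$$\mathbb E_{w|s}\ \mathcal K\Big(\bigotimes_t\lambda_{t,w_t}\Big). \tag{10}$$
Here the linear map $\mathcal K$ appends the transposed memory factors and applies $\gamma$ to the Bell labels of faulty slots. It does not depend on $w$ or $s$.

A faulty memory with $g$ slots contributes at most $2^{-10kg}2^{5kg}$ to the $\ell_1\to\ell_1$ norm of $\mathcal K$. Every other memory contributes at most four. If $j$ tests have a faulty slot, it follows that
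$$\|\mathcal K\|=O(2^{-kj}). \tag{11}$$

Let $\mathcal S_t$ be the stochastic map from $v_t$ to the visible variables. In an intact slot selecting entry 0, the label $v_{e,i}$ is uniform and independent of the other visible variables, so $\gamma$ has no effect. In an intact slot selecting entry 1, shifting $v_{e,i}$ with that entry fixed also shifts the invisible $r_{e,i}$. By (9), this is equivalent to shifting $v_t$. Consequently,
$$\lambda_{t,w_t}=\mathcal S_t(\gamma^{*c}*\mu_{w_t}),$$
where $c$ counts the intact slots of $t$ that carry Bell pairs and select entry 1. In particular, $\|\lambda_{t,w_t}\|_1\le2$.

Suppose that $t$ fails at $T$ and has no faulty slot. If the values $z_e(f_0)$ disagree, each of the first two sums in (9) has an invisible summand, so the output of $\mathcal S_t$ does not depend on $v_t$. Otherwise $c$ is odd, and Lemma 2(a) applies. In both cases,
$$\lambda_{t,w_t}=\mathcal S_t(\pi)+\lambda'_{t,w_t},\qquad\|\lambda'_{t,w_t}\|_1\le2^{-k}.$$

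There are at least $2a_0-j$ such tests. Substitute this decomposition for each of them in (10). Products with at least $a_0$ factors $\mathcal S_t(\pi)$ involve at most $|\mathcal T|-a_0$ coordinates of $w$, so they cancel between $s$ and $s'$. Every other product has at least $a_0-j$ factors $\lambda'$. By (11), its contribution is $O(2^{-ka_0})=O(1/M)$. This proves (6) and Theorem 4. ∎

## VII. Discussion

For the links of Theorem 1, an access structure affects the hiding capacity only through its best-supplied unauthorized laboratory. The complexity of the structure appears instead in the block length. Our constructions need long blocks when $\mathcal A$ is large, and we make no claim of computational efficiency.

Three questions remain. Theorems 2 and 3 need not coincide for general quantum links, and we do not know whether the capacity then depends on $\mathcal A$ only through $\mathcal F$. Corollary 1 gives only a lower bound for quantum data. Finally, the constant in Theorem 4 is not optimized, and the exact trade-off between hiding rate and tolerated entanglement is open.

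## Appendix A: Proof of Lemma 1

Choose an output ensemble of $\mathcal N_j^{\otimes m}$ with $\chi-I_{\rm acc}>mR_j$, and regard $m$ uses as one. It then suffices to treat a fixed ensemble $\{p(x),\sigma_x\}$, with posterior bound $2^{-n(\chi-I_{\rm acc})}$ and key size $K=\lceil2^{4n\eta}\rceil$, for arbitrarily small $\eta$.

We may assume that $p(x)>0$ and that the average state $\sigma$ is invertible. Put $T=2^{n(I_{\rm acc}+\eta)}$. For a POVM on $n$ copies, define
$$q_y=\operatorname{Tr}\Lambda_y\sigma^{\otimes n},\qquad E_\Lambda(\rho)=\sum_y(\operatorname{Tr}\Lambda_y\rho-Tq_y)_+.$$

*Step 1: the i.i.d. ensemble.* We show that $\mathbb E\,E_\Lambda(\sigma_{X^n})$ is exponentially small, uniformly in $\Lambda$. For $\alpha=1+\beta\in(1,2]$, define the single-copy quantity
$$\Phi=\sup_\Lambda\sum_y\big[\mathbb E(\operatorname{Tr}\Lambda_y\sigma_X)^\alpha\big]^{1/\alpha}.$$
Single-copy likelihood ratios $r=\operatorname{Tr}\Lambda_y\sigma_x/\operatorname{Tr}\Lambda_y\sigma$ lie in $[0,1/\min_xp(x)]$. On this interval, $r^\alpha\le r+\beta r\ln r+C\beta^2$ for some constant $C$. Jensen's inequality gives
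$$\Phi^\alpha\le1+\beta I_{\rm acc}\ln2+C\beta^2.$$

Consider the operators $A_f=\mathbb E[f(X)\sigma_X]$, where $f\ge0$ and $\mathbb Ef(X)^{\alpha/\beta}\le1$. For any finite family of them, the duality for state discrimination [31] states that
$$\min\{\operatorname{Tr}G:G\ge A_f\text{ for all }f\}=\max_\Lambda\sum_f\operatorname{Tr}\Lambda_fA_f.$$
The right side is at most $\Phi$ by Hölder's inequality. By compactness, a single $G\ge0$ with $\operatorname{Tr}G\le\Phi$ dominates every $A_f$. By $L^\alpha$ duality,
$$\mathbb E(\operatorname{Tr}\Lambda\sigma_X)^\alpha\le(\operatorname{Tr}\Lambda G)^\alpha\quad\text{for every operator }\Lambda\ge0.$$
Applying this to one tensor factor at a time, in the spirit of [32], gives $\mathbb E(\operatorname{Tr}\Lambda\sigma_{X^n})^\alpha\le(\operatorname{Tr}\Lambda G^{\otimes n})^\alpha$.

Now put $r_y=\operatorname{Tr}\Lambda_y\sigma_{X^n}/q_y$. The quantity $\mathbb E(r_y-T)_+$ is at most one and at most $T^{-\beta}\mathbb Er_y^\alpha$. It is therefore at most $(T^{-\beta}\mathbb Er_y^\alpha)^{1/\alpha}$. Summing with weights $q_y$ yields
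$$\mathbb E\,E_\Lambda(\sigma_{X^n})\le T^{-\beta/\alpha}\Phi^n\le\exp\big[n(C\beta^2-\beta\eta\ln2)/\alpha\big].$$
For small $\beta$, this is exponentially small.

*Step 2: a random subensemble.* Let $\Pi$ and $\Pi_{x^n}$ be the weakly typical and conditionally typical projectors of width $\eta$. Put $\tilde\sigma_{x^n}=\Pi\Pi_{x^n}\sigma_{x^n}\Pi_{x^n}\Pi$ and $\lambda=2^{n(\chi+2\eta)}$. The standard typicality bounds [33] give
$$0\le\tilde\sigma_{x^n}\le\lambda\sigma^{\otimes n},\qquad\mathbb E\tilde\sigma_{X^n}\le\sigma^{\otimes n}.$$
By the Chernoff bound and gentle measurement, $\mathbb E\|\tilde\sigma_{X^n}-\sigma_{X^n}\|_1$ is exponentially small.

Let $V=\lceil2^{n(\chi-\eta)}\rceil$ and $N=KV\ge2^{n\eta}\lambda$. Draw $N$ independent words from $p^n$, one for each label $u$. Write $\varphi(a)=(a-T)_+$, and define
$$Z=\sup_{\Lambda\ge0,\ \operatorname{Tr}\Lambda\sigma^{\otimes n}=1}\Big[\frac1N\sum_u\varphi(\operatorname{Tr}\Lambda\tilde\sigma_u)-\mathbb E\varphi(\operatorname{Tr}\Lambda\tilde\sigma_{X^n})\Big].$$
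Averaging over the operators $\Lambda_y/q_y$ shows that, for every POVM,
$$\frac1N\sum_uE_\Lambda(\tilde\sigma_u)\le\mathbb E\,E_\Lambda(\tilde\sigma_{X^n})+Z.$$

Let $\epsilon_u$ be independent uniform signs. The contraction principle [34] states that $\mathbb E\sup_a\sum_u\epsilon_u\varphi(a_u)\le\mathbb E\sup_a\sum_u\epsilon_ua_u$ for a 1-Lipschitz $\varphi$ and any bounded set of vectors $a$. Together with symmetrization, it gives
$$\mathbb EZ\le\frac2N\,\mathbb E\,\lambda_{\max}\Big(\sum_u\epsilon_uA_u\Big),\qquad A_u=(\sigma^{\otimes n})^{-1/2}\tilde\sigma_u(\sigma^{\otimes n})^{-1/2}.$$
We have $0\le A_u\le\lambda I$ and $\mathbb EA_u\le I$. Hence $\mathbb Ee^{t\epsilon_uA_u}\le(1+t^2\lambda)I$ for $0<t\le1/\lambda$. Iterating the Golden–Thompson inequality, as in [35], gives
$$\mathbb E\operatorname{Tr}e^{t\sum_u\epsilon_uA_u}\le d^ne^{Nt^2\lambda},$$
where $d$ is the single-copy dimension. Taking $t=(N\lambda)^{-1/2}$ and using Jensen's inequality, we obtain
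$$\mathbb EZ\le2(1+n\ln d)\sqrt{\lambda/N}.$$
The function $E_\Lambda$ is 1-Lipschitz in trace norm. Step 1 therefore shows that
$$\epsilon_*=\sup_\Lambda\frac1N\sum_uE_\Lambda(\sigma_u)$$
has exponentially small expectation.

*Step 3: conclusion.* For each key, the $V$ words form an i.i.d. random code of rate below $\chi$. Its expected decoding error is exponentially small by the usual typical-projector argument [26], [33]. Fix a realization for which both the average error and $\epsilon_*$ are exponentially small. This proves (a).

For any POVM, the event $\operatorname{Tr}\Lambda_Y\sigma_U>2Tq_Y$ has probability at most $2\epsilon_*$. The event $p(Y)<2^{-n\eta}q_Y$ has probability at most $2^{-n\eta}$. Outside these events, and for large $n$,
$$p(U|Y)=\frac{\operatorname{Tr}\Lambda_Y\sigma_U}{Np(Y)}\le\frac{2T2^{n\eta}}N\le2^{-n(\chi-I_{\rm acc})}.$$
This proves (b). ∎

## Appendix B: Bell-pair encodings and the linearity test

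*Proof of Lemma 2(a).* Let $G$ be a uniformly random binary $k\times5k$ matrix, and let $h$ apply $G$ to the vector $(a_ib_i)_{i\le5k}$. Then
$$2^k\pi\,\mathbf 1[h=w]=\pi+\sum_{c\ne0}(-1)^{c\cdot(w+h)}\pi.$$
On one pair, $(-1)^{ab}\pi=\gamma/2$, so its convolution with $\gamma$ has norm $1/2$. After convolution, the sum over $c\ne0$ therefore has norm at most $\sum_{c\ne0}2^{-|c^{\mathsf T}G|}$, where $|\cdot|$ is the Hamming weight.

This bound does not depend on $w$, and its expectation is at most $2^k(3/4)^{5k}=o(2^{-k})$. Fix $G$ for which it is at most its expectation. Convolution preserves total mass, so the left side has mass $1+o(2^{-k})$. Normalizing proves (a).

*Proof of Lemma 2(b).* Group the pairs into $16k$ units of two. On each unit, put $\alpha=a_1a_2$ and $\beta=b_1b_2$. Choose random binary $k\times16k$ matrices $G_0,G_1$. The encoding is uniform on the labels with $G_0\alpha=m_0$ and $G_1\beta=m_1$. Let $\nu^0_{m_0}$ and $\nu^1_{m_1}$ be the uniform distributions under each constraint alone. Functions of only the $a$'s, or only the $b$'s, are fixed by $\gamma$.

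On one unit,
$$a_1b_1+a_2b_2+\alpha+\beta=(a_1+b_2)(a_2+b_1).$$
The Walsh transform of the sign of this form has four nonzero values, each of magnitude eight. The bilinear form associated with $\alpha+\beta$ is nondegenerate. Expanding the convolution therefore gives
$$\|\gamma*((-1)^{\alpha+\beta}\pi)\|_1=\frac{4\cdot8}{4\cdot16}=\frac12.$$

Expand $4^k\pi\,\mathbf 1[G_0\alpha=m_0,\,G_1\beta=m_1]$ in characters indexed by $(c_0,c_1)$, as in (a). The result is
$$Z_0\nu^0_{m_0}+Z_1\nu^1_{m_1}-\pi+\tilde\xi,$$
where $Z_0,Z_1$ are scalars and $\tilde\xi$ collects the terms with both $c_0$ and $c_1$ nonzero. The total mass is $Z_0Z_1$. Moreover,
$$\|\gamma*\tilde\xi\|_1\le\sum_{c_0,c_1\ne0}2^{-|c_0^{\mathsf T}G_0\wedge c_1^{\mathsf T}G_1|},\qquad|Z_i-1|\le\sum_{c\ne0}2^{-|c^{\mathsf T}G_i|}.$$
These bounds have expectations at most $4^k(7/8)^{16k}$ and $2^k(3/4)^{16k}$, both of which are $o(2^{-k})$. Fix matrices for which their sum is at most its expectation. Normalizing proves (b). ∎

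*Proof of Lemma 3.* We adapt the Fourier analysis of linearity and long-code tests [36], [37]. Suppose that fewer than one eighth of the tests fail at every $T$. Expand $Z_e=(-1)^{z_e}$ in the characters $\chi_S(f)=(-1)^{\sum_{Q\in S}f(Q)}$, where $S\subseteq\mathcal A$. The table condition gives $\hat Z_e(\emptyset)=0$.

For each laboratory $F\in P$, averaging over tests gives
$$\frac34<\mathbb E\prod_{e\in\partial F}\prod_{i=1}^3Z_e(f_{e,i})=\sum_{(S_e)}\ \prod_{e\in\partial F}\hat Z_e(S_e)^3. \tag{12}$$
The sum is over the tuples for which, for every $Q\in\mathcal A$, the indicator of $\{e\in\partial F:Q\in S_e\}$ is orthogonal to $H_Q$. Parseval's identity implies
$$\prod_{e\in\partial F}\max_S|\hat Z_e(S)|>\frac34. \tag{13}$$
Thus, on every edge between laboratories, $Z_e$ differs from a signed character on less than $1/8$ of the addresses.

Any two such edges lie in a common $\partial T$, because a loopless graph with two edges is bipartite. Their tables therefore differ on less than $1/8$ of the addresses. Distinct characters, with any signs, differ on half of the addresses. Since $3/8<1/2$, all these edges have the same maximizing set $S_*$, which is nonempty.

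Pick $Q\in S_*$. Since $P$ is unauthorized, some $F\in P$ separates two receivers that share a laboratory in $Q$. The path between them belongs to $H_Q$ and meets $\partial F$ an odd number of times. Hence the constant tuple $(S_*)$ is absent from (12).

By (13) and Parseval's identity, the products $\prod_e\hat Z_e(S_e)$ of all other tuples have squares summing to less than $7/16$. The right side of (12) is then less than $7/16$, a contradiction. ∎

## References

[1] L. Csirmaz, "The size of a share must be large," *J. Cryptology* 10, 223 (1997).

[2] C. Williamson, "Secret sharing at the Shannon ceiling," arXiv:2608.17047.

[3] B. M. Terhal, D. P. DiVincenzo, and D. W. Leung, "Hiding bits in Bell states," *Phys. Rev. Lett.* 86, 5807 (2001).

[4] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, "Quantum data hiding," *IEEE Trans. Inf. Theory* 48, 580 (2002).

[5] T. Eggeling and R. F. Werner, "Hiding classical data in multipartite quantum states," *Phys. Rev. Lett.* 89, 097905 (2002).

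[6] D. P. DiVincenzo, P. Hayden, and B. M. Terhal, "Hiding quantum data," *Found. Phys.* 33, 1629 (2003).

[7] P. Hayden, D. Leung, P. W. Shor, and A. Winter, "Randomizing quantum states: Constructions and applications," *Commun. Math. Phys.* 250, 371 (2004).

[8] P. Hayden, D. Leung, and G. Smith, "Multiparty data hiding of quantum information," *Phys. Rev. A* 71, 062339 (2005).

[9] C. Lupo, M. M. Wilde, and S. Lloyd, "Quantum data hiding in the presence of noise," arXiv:1507.06038.

[10] O. Akresh, J. Beckey, and F. Leditzky, "Tight universal bounds on quantum data hiding with multipartite Werner states," arXiv:2609.40332.

[11] D. Ha and J. S. Kim, "Optimal multiparty quantum data hiding," arXiv:2612.30553.

[12] H. Krawczyk, "Secret sharing made short," *CRYPTO* (1993).

[13] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, "Locking classical correlations in quantum states," *Phys. Rev. Lett.* 92, 067902 (2004).

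[14] O. Fawzi, P. Hayden, and P. Sen, "From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking," arXiv:1010.3007.

[15] R. König, R. Renner, A. Bariska, and U. Maurer, "Locking of accessible information and implications for the security of quantum cryptography," arXiv:quant-ph/0512021.

[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.* 17, 230 (1988).

[17] E. B. Davies, "Information and quantum measurement," *IEEE Trans. Inf. Theory* 24, 596 (1978).

[18] M. B. Ruskai, "Inequalities for quantum entropy: A review with conditions for equality," *J. Math. Phys.* 43, 4358 (2002).

[19] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347, 291 (2016).

[20] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA* 39, 42 (1953).

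[21] L. B. Levitin, "Optimal quantum measurements for two pure and mixed states," in *Quantum Communications and Measurement* (Plenum, 1995).

[22] S. Boixo et al., "Quantum locking of classical correlations and quantum discord of classical-quantum states," *Int. J. Quantum Inf.* 9, 1643 (2011).

[23] S. Guha et al., "Quantum enigma machines and the locking capacity of a quantum channel," arXiv:1307.5368.

[24] A. Winter, "Weak locking capacity of quantum channels can be much larger than private capacity," arXiv:1403.6361.

[25] C. Lupo and S. Lloyd, "Quantum data locking for high-rate private communication," arXiv:1410.4748.

[26] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory* 49, 1753 (2003).

[27] Y.-K. Liu, "Building one-time memories from isolated qubits," *ITCS* (2014).

[28] G. Brassard, C. Crépeau, and M. Santha, "Oblivious transfers and intersecting codes," *IEEE Trans. Inf. Theory* 42, 1769 (1996).

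[29] J. A. Smolin, "Four-party unlockable bound entangled state," *Phys. Rev. A* 63, 032306 (2001).

[30] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing," *TCC* (2018).

[31] H. Yuen, R. Kennedy, and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory* 21, 125 (1975).

[32] C. King, "Maximal $p$-norms of entanglement breaking channels," *Quantum Inf. Comput.* 3, 186 (2003).

[33] M. M. Wilde, *Quantum Information Theory* (Cambridge University Press, 2013).

[34] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Ch. 4.

[35] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory* 48, 569 (2002).

[36] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory* 42, 1781 (1996).

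[37] J. Håstad, "Some optimal inapproximability results," *J. ACM* 48, 798 (2001).
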